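# Kernel Expansions Outperform Linear Models: The Exact Limit of All Kernels in Spiked Covariance Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A spike in the input covariance can make nonlinear random features useful. Existing analyses of this effect treat particular features and training rules. We ask, *"What is the smallest error that any kernel, with any training rule, can reach on spiked data?"* The usual dimension bound does not apply, because the training inputs themselves carry information about the target.

We answer the question exactly for spike magnitude $\theta\asymp n^\beta$, $0<\beta<1/2$, and strong input-label correlation. With $m$ samples in dimension $n$, the best kernel expansion learns the degree-$j$ component of the target when $s=m(\theta^2/n)^j$ diverges. For finite $s$, it leaves exactly the fraction $1/(1+(2j-1)!!\,s)$ unlearned. The lower bound needs no symmetry, positivity, smoothness or boundedness of the kernel, and no bound on the coefficients. For $m\asymp n$, the advantage over linear models begins at $\theta\asymp n^{1/4}$, and no kernel obtains it earlier. Random features whose weights are training inputs attain all the thresholds. No kernel learns a non-polynomial target from polynomially many samples.

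## 1 Introduction

Given training samples $\{(\mathbf x_i,y_i)\}_{i=1}^m$ with $\mathbf x_i\in\mathbb R^n$, a kernel method returns an expansion

$$f(\mathbf x)=\sum_{i=1}^m\omega_iK(\mathbf x_i,\mathbf x).\tag{1}$$

By the representer theorem, this includes the ridge-trained random feature model (RFM) of any width, depth, activation and weight distribution. It also includes support vector machines, Nyström methods, and the RFM whose weight vectors are the training inputs.

Demir & Doğan (2024) asked when the RFM outperforms linear models, and studied the data model

$$\mathbf x\sim\nu_{\boldsymbol\gamma}:=\mathcal N(0,\mathbf I_n+\theta\boldsymbol\gamma\boldsymbol\gamma^T),\qquad y=\sigma_*\Big(\frac{\boldsymbol\xi^T\mathbf x}{\sqrt{1+\theta\alpha^2}}\Big).\tag{2}$$

Here $\boldsymbol\gamma,\boldsymbol\xi$ are unknown unit vectors and $\alpha=\boldsymbol\gamma^T\boldsymbol\xi$. They related the RFM to a noisy polynomial model whose degree grows with the input-label correlation, and they optimized the activation numerically. We optimize over the whole class (1). Define

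$$\mathcal G(K):=\mathbb E\,\min_{\boldsymbol\omega\in\mathbb R^m}\mathbb E_{(\mathbf x,y)}\Big(y-\sum_{i=1}^m\omega_iK(\mathbf x_i,\mathbf x)\Big)^2,\qquad \mathcal G^*:=\inf_K\mathcal G(K),\tag{3}$$

where the outer expectation is over the directions and the training inputs. The minimizing coefficients may depend on $\boldsymbol\gamma$ and $\boldsymbol\xi$, so $\mathcal G^*$ is a lower bound for every training rule. Our question is:

*"When can any kernel outperform linear models, and by how much?"*

On isotropic data, the span of the sections $K(\mathbf x_i,\cdot)$ is independent of the target, and counting dimensions gives a lower bound. Under (2), the inputs essentially determine $\pm\boldsymbol\gamma$ once $m\gg n/\theta$. A suitable one-dimensional space built from them could then fit the target. We must show that linear combinations of sections cannot extract this information, even through arbitrarily large cancellations.

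Our contributions are as follows:

1. We compute the limit of $\mathcal G^*$ at every polynomial sample size, including the constant at each transition (Theorem 1).
2. We show that an RFM with training inputs as weights reaches the optimal thresholds (Theorem 2).
3. We locate the onset of the advantage over linear models, and separate all kernel methods from feature learning on spiked data (Corollaries 3 and 4).

## 2 Related Work

On isotropic data in the proportional limit, the RFM is equivalent to a noisy linear model (Hu & Lu, 2023). For anisotropic data, Ghorbani et al. (2020), Donhauser et al. (2021) and Rizzi et al. (2026) analyze rotation-invariant kernels or their random features.

Besides Demir & Doğan (2024), the closest work is Ba et al. (2023). For model (2) with $\alpha=1$ and $m\asymp n$, they show that ridge regression with inner-product kernels learns degree $j$ from $\beta=1-1/j$ onward. We show that the threshold for the full class (1) is exactly half of this exponent.

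Lower bounds for arbitrary kernels usually fix the input distribution and apply the representer theorem (Kamath et al., 2020). When the input distribution depends on the target, the bounds of Daniely & Malach (2020), Malach et al. (2021) and Shi et al. (2022) rely on a target-independent component of the distribution or on norm constraints. In (2), the mass shared by two typical input distributions tends to zero, and we impose no norm constraint.

Several ingredients have precedents.

- Sampled inputs serve as features in Williams & Seeger (2001) and Balcan et al. (2006).
- Moniri et al. (2023) showed that a spike in the weights produces polynomial features, with step-size exponents $(j-1)/(2j)$. Our upper bound uses the same mechanism.
- The preconditioner in Appendix B is a variant of the positions of Lewis (1978) and Forster (2002).
- Improving conditioning by random selection goes back to Bourgain & Tzafriri (1987).

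The main new ingredient is Proposition 5, which describes the span of arbitrary functions of spiked samples.

## 3 Preliminaries

**Notations** Limits are taken as $n\to\infty$. We write $\mathcal O_{\mathbb P}$ and $o_{\mathbb P}$ for orders in probability, and "w.h.p." for "with probability tending to one". Vectors and tensors carry the Euclidean norm. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Set

$$\kappa:=\theta/\sqrt n,\qquad \nu_0:=\mathcal N(0,\mathbf I_n).$$

We represent an input as $\mathbf x=\mathbf z+\sqrt\theta\,g\boldsymbol\gamma$, with independent $\mathbf z\sim\nu_0$ and $g\sim\mathcal N(0,1)$. Let $H_l$ be the probabilists' Hermite polynomials, and let $\mu_l:=\mathbb E[\sigma_*(g)H_l(g)]$. The best affine predictor, chosen with knowledge of both directions, has error

$$\mathcal G_{\rm lin}=\sum_{l\ge2}\mu_l^2/l!.$$

**Assumptions**

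- **(A.1)** $(\boldsymbol\gamma,\boldsymbol\xi)$ is uniform among pairs of unit vectors with inner product $\alpha=\alpha_n\in[0,1]$.
- **(A.2)** $\theta\asymp n^\beta$ with $0<\beta<1/2$.
- **(A.3)** $\sigma_*$ is fixed and $\mathbb E\,\sigma_*(g)^2<\infty$.
- **(A.4)** $K:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is Borel, and $K(\mathbf x_i,\cdot)\in L^2(\nu_{\boldsymbol\gamma})$ almost surely.

**Discussion of Assumptions** The kernel may depend on $n,m,\theta,\alpha$ and $\sigma_*$, but it is chosen before the directions and the data are drawn. Random kernels are covered by conditioning on their randomness. Our upper bounds hold for every pair of directions, so the results are the same if the average in (A.1) is replaced by a worst case.

## 4 Main Results

Section 4.1 gives the optimal error, and Section 4.2 gives models that attain it. Sections 4.3 and 4.4 compare it with linear models and with feature learning.

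### 4.1 The Optimal Error over All Kernels

**Theorem 1.** *Suppose that (A.1)–(A.4) hold and $\theta\alpha^2\to\infty$. Let $j\ge1$ be an integer such that*

$$m(\theta^2/n)^{j-1}\to\infty,\qquad m(\theta^2/n)^j\to s\in[0,\infty).$$

*Then*

$$\lim_{n\to\infty}\mathcal G^*=\frac{\mu_j^2}{j!}\cdot\frac1{1+(2j-1)!!\,s}+\sum_{l>j}\frac{\mu_l^2}{l!}.\tag{4}$$

*Proof.* Appendix A proves the lower bound, using Appendices B and C. Appendix D proves the upper bound. ∎

Every polynomially bounded sequence $m\to\infty$ has a subsequence of this form.

**Proof Approach** We first precondition the sections by a deterministic contraction. After this step, the samples fall into nearly orthogonal clusters of bounded size, and almost all clusters are single samples. Large cancellations can therefore involve only boundedly many inputs or a deterministic set of directions. Both carry little information about $\boldsymbol\gamma$.

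One sample contributes at most $(2j-1)!!\,\kappa^{2j}$, to leading order, to the signal-to-noise ratio at degree $j$. We show that these contributions can only add, and that the other Hermite components of $f$ cannot cancel the accompanying noise.

### 4.2 Models That Attain the Limit

**Theorem 2.** *Suppose that (A.1)–(A.3) hold and $\theta\alpha^2\to\infty$.*

*(i) Let $\sigma$ have polynomial growth and nonzero Hermite coefficients of orders $0,\dots,\ell$. Consider the RFM $\boldsymbol\omega^T\sigma(\mathbf F\mathbf x)$ in which $\mathbf F$ has rows $\mathbf x_i/\sqrt n$, so that $K(\mathbf x',\mathbf x)=\sigma(\mathbf x'^T\mathbf x/\sqrt n)$. If $m(\theta^2/n)^\ell\to\infty$, then*

$$\limsup\mathcal G(K)\le\sum_{l>\ell}\mu_l^2/l!.$$

*(ii) In the setting of Theorem 1, symmetric polynomial kernels attain (4). If $m\theta/n\to\infty$, they do so with coefficients computed from the training samples.*

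*Proof.* See Appendix D. ∎

By Theorem 1, the RFM in (i) is optimal among all kernels between the transitions at degrees $\ell$ and $\ell+1$. The kernels in (ii) depend on $\sigma_*$ and need not be positive semidefinite.

### 4.3 Conditions for Outperforming Linear Models

**Corollary 3.** *Suppose that (A.1)–(A.4) hold and $m\asymp n$.*

*(i) If $\beta<1/4$, or if $\theta\alpha^2\to0$, then $\liminf\mathcal G^*\ge\mathcal G_{\rm lin}$.*

*(ii) Suppose that $\theta\alpha^2\to\infty$ and $\sigma_*$ is not affine. Let $\ell\ge2$ be the first index with $\mu_\ell\ne0$. Then $\limsup\mathcal G^*<\mathcal G_{\rm lin}$ if and only if $\beta\ge(\ell-1)/(2\ell)$.*

*Proof.* Part (i) is proved in Appendix E. For (ii), apply Theorem 1 along subsequences and note that $m\kappa^{2\ell}\asymp n^{1-\ell(1-2\beta)}$. ∎

### 4.4 Beyond Kernels: A Separation from Feature Learning

**Corollary 4.** *Suppose that (A.1)–(A.4) hold, $\theta\alpha^2\to\infty$, and $\sigma_*$ is not a polynomial. If $m\le n^C$ for a constant $C$, then $\liminf\mathcal G^*>0$.*

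*Proof.* The error $\mathcal G^*$ is nonincreasing in $m$. Increase $m$ to $\lceil\kappa^{-2j}\rceil$ for a large fixed $j$ and apply (4). ∎

In contrast, principal component analysis recovers $\pm\boldsymbol\gamma$ from $m\gg n/\theta$ samples (see Appendix D). This reduces the task to a one-dimensional regression.

## 5 An Example: The ReLU Target

For $\sigma_*=\max(0,\cdot)$ we have $\mu_2^2/2=1/(4\pi)$, $\mu_3=0$ and $\mathcal G_{\rm lin}=\frac14-\frac1{2\pi}$. Let $\alpha=1$ and $m/n\to\phi\in(0,\infty)$. Theorem 1 gives the following values.

| Spike magnitude | $\lim\mathcal G^*$ |
|---|---|
| $\beta<1/4$ | $\mathcal G_{\rm lin}\approx0.091$ |
| $\theta=cn^{1/4}$ | $\mathcal G_{\rm lin}-\frac1{4\pi}\cdot\frac{3\phi c^4}{1+3\phi c^4}$ |
| $1/4<\beta<3/8$ | $\frac14-\frac3{4\pi}\approx0.011$ |

The optimal error thus drops by a factor of about eight at $\theta\asymp n^{1/4}$. For ridge regression with inner-product kernels, the quadratic term becomes learnable only at $\theta\asymp n^{1/2}$ (Ba et al., 2023).

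## 6 Conclusion

Under strong input-label correlation, the single quantity $m(\theta^2/n)^j$ determines how much of degree $j$ any kernel expansion can learn. The spike helps twice, through the training input and through the test input, which explains the factor $\theta^2$. No choice of kernel or coefficients gains more. The theorem does not restrict methods that learn the kernel itself from the data, and Corollary 4 shows that non-polynomial targets require leaving the class (1).

## A Proof of the Lower Bound in Theorem 1

We use two standard inequalities.

- **Hypercontractivity** (Janson, 1997, Chapter 5). For a polynomial of degree $l$ in Gaussian variables and $r\ge2$, the $L^r$ norm is at most $(r-1)^{l/2}$ times the $L^2$ norm. By Minkowski's inequality, this also holds for vector-valued polynomials.
- **Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $N\times N$ matrices with $\|\mathbf X_i\|\le L$,

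$$\mathbb E\Big\|\sum\mathbf X_i\Big\|\le2\Big\|\sum\mathbb E\,\mathbf X_i\Big\|+L\log N.\tag{5}$$

### A.1 Reductions

Fix any sequence of kernels. We may assume that, for each $n$, all sections lie in a finite-dimensional space $\mathcal S$ of bounded functions. To see this, truncate $K$, and then take conditional expectations of each section under $\nu_0$ along finite partitions generating the Borel sets. At both stages the sections converge in $L^2(\nu_{\boldsymbol\gamma})$. The minimum in (3) is upper semicontinuous under this convergence and is bounded by $\mathbb Ey^2$, so Fatou's lemma gives the reduction. No estimate below depends on $\dim\mathcal S$.

Set

$$\tau:=n^{-\min(\beta,\,1/2-\beta)/6},\qquad \varrho:=1/\log n,\qquad N:=\lceil(m+m^{2/3})/\varrho\rceil.$$

Then $\kappa=\mathcal O(\tau^6)$, $1/\theta=\mathcal O(\tau^6)$ and $N\kappa^{2j}=\mathcal O(\log n)$.

Draw $N$ inputs, and form a set $I\subset[N]$ by retaining each index independently with probability $\varrho$. Let $f=\sum_{i\in I}\omega_iK(\mathbf x_i,\cdot)$ be the $L^2(\nu_{\boldsymbol\gamma})$ projection of $y$ onto the retained sections, with $\boldsymbol\omega$ of minimum norm. Since $|I|\ge m$ w.h.p.,

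$$\mathcal G(K)\ge\mathbb E\|y-f\|^2_{L^2(\nu_{\boldsymbol\gamma})}-o(1),\qquad\|f\|^2_{L^2(\nu_{\boldsymbol\gamma})}\le\mathbb Ey^2.\tag{6}$$

### A.2 Two Structural Results

**Proposition 5.** *Let $V$ be a deterministic linear map from $\mathcal S$ to a Euclidean space $\mathcal K$. There is a deterministic matrix $\mathbf B$ on $\mathcal K$, with $\|\mathbf B\|_F^2=\mathcal O(N/\tau^2)$, such that w.h.p.*

$$Vf=\mathbf BVf+\sum_{i=1}^Nc_i\mathbf d_i,\qquad\|\mathbf c-\mathbf ZVf\|\le o_{\mathbb P}(1)(1+\|Vf\|).\tag{7}$$

*The vectors $\mathbf d_i\in\mathcal K$, the linear map $\mathbf Z:\mathcal K\to\mathbb R^N$ and a set $J_0\subset[N]$ are determined by $\mathbf x_1,\dots,\mathbf x_N$. They have the following properties.*

*(a) $\|\mathbf Z\|\le1$. Each $\mathbf d_i$ belongs to a deterministic list of $n^{\mathcal O(1)}$ functions with values in the unit ball. Each of these functions depends on at most $Q$ inputs, where $Q$ is a constant.*

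*(b) $N-|J_0|=\mathcal O_{\mathbb P}(N\tau)$. For $i\in J_0$ we have $\mathbf d_i=\mathbf d(\mathbf x_i)$, where $\mathbf d$ is a deterministic map into the unit ball. Moreover, $c_i=0$ for $i\in J_0\setminus I$.*

Let $\mathbf H_l(\mathbf x)$ be the Hermite tensor of order $l$. Every $\psi\in L^2(\nu_0)$ has an expansion $\psi=\sum_l\langle\psi_l,\mathbf H_l\rangle/\sqrt{l!}$ with symmetric tensors $\psi_l$, and $\|\psi\|^2=\sum_l\|\psi_l\|^2$. For a symmetric tensor $\mathbf A$, let $\mathbf A^\circ$ be its orthogonal projection onto the traceless symmetric tensors. Define

$$\Lambda_b\mathbf A:=\frac{\theta^{b/2}}{\sqrt{b!}}\,\mathbf A[\boldsymbol\gamma^{\otimes b}],$$

where the brackets denote contraction of $b$ indices.

**Lemma 6.** *The following hold for the objects in Proposition 5.*

*(i) If $\mathcal K$ is the space of symmetric tensors of a fixed order at least $b\ge1$, then*

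$$\|\Lambda_b\mathbf B\|_F^2+\sum_i\|\Lambda_b\mathbf d_i\|^2=\mathcal O_{\mathbb P}(\kappa N/\tau^2).$$

*(ii) If $\mathcal K$ is the space of traceless symmetric tensors of a fixed order $b\ge1$, then*

$$\|\Lambda_b\mathbf B\|_F^2=\mathcal O_{\mathbb P}(N\kappa^{2b}\tau^4),\qquad\max_i|\Lambda_b\mathbf d_i|=\mathcal O_{\mathbb P}\big((\kappa\log n)^b\big),$$

$$\mathbb E\big(\Lambda_b\mathbf d(\mathbf x_1)\big)^2\le(1+o(1))\,\kappa^{2b}\,\frac{(2b-1)!!}{b!}.$$

*(iii) For fixed $l,D,L$,*

$$\sum_{b>D}L^b\|\Lambda_bf_{l+b}\|=\mathcal O_{\mathbb P}\big(\kappa^{D/2}\sqrt N/\tau\big)\big(1+\|f\|_{L^2(\nu_0)}\big).$$

These results are proved in Appendices B and C.

### A.3 Completion of the Proof

We have $\mathbf H_l(\mathbf z+\mathbf v)=\sum_b\binom lb\operatorname{Sym}(\mathbf v^{\otimes b}\otimes\mathbf H_{l-b}(\mathbf z))$. Hence the $l$-th Hermite coefficient of $\mathbf z\mapsto f(\mathbf z+\sqrt\theta g\boldsymbol\gamma)$ is the absolutely convergent series

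$$F_l(g)=\sum_{b\ge0}g^bF_{l,b},\qquad F_{l,b}:=\binom{l+b}b^{1/2}\Lambda_bf_{l+b}.\tag{8}$$

Since $\theta\alpha^2\to\infty$, we have $y-\sigma_*(g)\to0$ in $L^2$. Bessel's inequality in $\mathbf z$ therefore gives

$$\|y-f\|_{L^2(\nu_{\boldsymbol\gamma})}^2\ge\mathbb E_g\big[(\sigma_*(g)-F_0(g))^2+\|F_j(g)\|^2\big]-o(1).\tag{9}$$

**Step 1: The dependence on $g$ is polynomial.** The likelihood ratio is

$$\frac{d\nu_{\boldsymbol\gamma}}{d\nu_0}(\mathbf x)=(1+\theta)^{-1/2}\exp\Big(\frac{\theta(\boldsymbol\gamma^T\mathbf x)^2}{2(1+\theta)}\Big).\tag{10}$$

Thus (6) implies $\|f\|_{L^2(\nu_0)}=\mathcal O(\theta^{1/4})$. Fix $D\ge j$ such that $\kappa^{D/2}\sqrt N\,\theta^{1/4}/\tau\to0$. Lemma 6(iii) and $\binom{l+b}b\le2^{l+b}$ give, for all fixed $l$ and $L$,

$$\sup_{|g|\le L}\Big\|F_l(g)-\sum_{b\le D}g^bF_{l,b}\Big\|=o_{\mathbb P}(1).\tag{11}$$

By (6), $\mathbb E_g\|F_l(g)\|^2\le\mathbb Ey^2$. The coefficients of a vector-valued polynomial of degree $D$ are bounded by $C_D$ times its $L^2[-1,1]$ norm. Hence, for each fixed $l$, w.h.p.

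$$\|F_{l,b}\|\le C\quad\text{for all }b\le D,\qquad\text{and in particular}\quad\|f_l\|\le C.\tag{12}$$

For $1\le b\le D$, apply Proposition 5 with $Vf=f_{l+b}$, and then Lemma 6(i). This gives

$$F_{l,b}=\mathbf M_{l,b}\mathbf c_{l,b},\qquad\|\mathbf c_{l,b}\|=\mathcal O_{\mathbb P}(1),\qquad\|\mathbf M_{l,b}\|_F^2=\mathcal O_{\mathbb P}(N\tau^4).\tag{13}$$

The matrix $\mathbf M_{l,b}$ is determined by $\boldsymbol\gamma,\mathbf x_1,\dots,\mathbf x_N$. In particular, it does not depend on $I$.

**Step 2: The conditional mean has degree at most $j$.** The formula for monic Gegenbauer polynomials gives

$$(\boldsymbol\gamma^{\otimes b})^\circ=\boldsymbol\gamma^{\otimes b}+\sum_{i\ge1}\mathcal O(n^{-i})\operatorname{Sym}(\boldsymbol\gamma^{\otimes(b-2i)}\otimes\mathbf I_n^{\otimes i}).$$

The tensor $\mathbf I_n^{\otimes i}$ has norm $n^{i/2}$. So (12) yields, for $b\le D$,

$$|F_{0,b}-\Lambda_bf_b^\circ|\le C\sum_{i\ge1}\kappa^i\|F_{2i,b-2i}\|=o_{\mathbb P}(1).\tag{14}$$

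For $j<b\le D$, apply Proposition 5 with $Vf=f_b^\circ$. Lemma 6(ii) and Cauchy–Schwarz give

$$\Lambda_bf_b^\circ=\mathcal O_{\mathbb P}\big(\sqrt N(\kappa\log n)^b\big)=o_{\mathbb P}(1).$$

Therefore $F_0(g)=p(g)+o_{\mathbb P}(1)$ uniformly on bounded intervals, where $p(g):=\sum_{b\le j}F_{0,b}g^b$.

**Step 3: The noise at degree $j$ cannot be cancelled.** Apply Proposition 5 with $Vf=f_j^\circ$, and let $\mathbf c,\mathbf Z,J_0,\mathbf d$ be the resulting objects. Put $\Delta(g):=\sum_{b=1}^Dg^bF_{j,b}^\circ$. All estimates in this step are uniform in $|g|\le L$. By (7) and (11),

$$\mathbf ZF_j(g)^\circ=\mathbf c+\mathbf Z\Delta(g)+o_{\mathbb P}(1).\tag{15}$$

By (12), $\|\Delta(g)\|=\mathcal O_{\mathbb P}(1)$. By (13), we can write $\mathbf Z\Delta(g)=\mathbf M\mathbf c'(g)$, where $\|\mathbf c'(g)\|=\mathcal O_{\mathbb P}(1)$, $\|\mathbf M\|_F^2=\mathcal O_{\mathbb P}(N\tau^4)$, and $\mathbf M$ does not depend on $I$.

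Let $\boldsymbol\Pi$ project onto the left singular vectors of $\mathbf M$ with singular values at least $\tau$. Its rank is $\mathcal O_{\mathbb P}(N\tau^2)$. Define

$$J_1:=\{i\in J_0:\Pi_{ii}\le\tau\},\qquad J:=J_1\cap I.$$

Then $N-|J_1|=\mathcal O_{\mathbb P}(N\tau)$. Let $\mathbf R_J$ be the coordinate projection onto $J$. Applying (5) over the randomness of $I$ gives

$$\mathbb E_I\|\mathbf R_J\boldsymbol\Pi\|^2=\mathbb E_I\Big\|\sum_{i\in J}\boldsymbol\Pi\mathbf e_i\mathbf e_i^T\boldsymbol\Pi\Big\|\le2\varrho+\tau\log N\to0.$$

Consequently

$$\|\mathbf R_J\mathbf Z\Delta(g)\|\le\|\mathbf R_J\boldsymbol\Pi\|\,\|\Delta(g)\|+\tau\|\mathbf c'(g)\|=o_{\mathbb P}(1).$$

Write $h:=\|\mathbf R_J\mathbf c\|$. Applying $\mathbf R_J$ to (15), we obtain

$$\|F_j(g)\|\ge h-o_{\mathbb P}(1).\tag{16}$$

**Step 4: The signal is bounded in terms of the noise.** Apply $\Lambda_j$ to (7) and use (14). By Lemma 6(ii), the term containing $\mathbf B$ is $o_{\mathbb P}(1)$. The indices outside $J_1$ contribute $\mathcal O_{\mathbb P}(\sqrt{N\tau}\,(\kappa\log n)^j)=o_{\mathbb P}(1)$. The indices in $J_1\setminus I$ contribute nothing. Therefore

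$$\sqrt{j!}\,|F_{0,j}|\le h\sqrt\Xi+o_{\mathbb P}(1),\qquad\Xi:=j!\sum_{i\in I}\big(\Lambda_j\mathbf d(\mathbf x_i)\big)^2.$$

Since $\varrho N\sim m$, Lemma 6(ii) also gives $\limsup\mathbb E\,\Xi\le(2j-1)!!\,s$.

Restrict the expectation in (9) to $|g|\le L$, and insert Step 2 and (16). W.h.p., $h$ and the coefficients of $p$ are bounded by a constant independent of $L$, so we may then let $L\to\infty$. The coefficient of $p$ on $H_j/\sqrt{j!}$ is $\sqrt{j!}F_{0,j}$. It follows that

$$\|y-f\|_{L^2(\nu_{\boldsymbol\gamma})}^2\ge\sum_{l>j}\frac{\mu_l^2}{l!}+\Big(\frac{|\mu_j|}{\sqrt{j!}}-h\sqrt\Xi\Big)_+^2+h^2-o_{\mathbb P}(1).$$

The minimum over $h\ge0$ of the two middle terms is $\mu_j^2/(j!(1+\Xi))$, which is bounded and convex in $\Xi$. Taking expectations, and using Jensen's inequality and (6), proves the lower bound in (4). ∎

## B The Structure of the Span: Proof of Proposition 5

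Let $\mathbb E_0$ denote expectation when the inputs are independent with law $\nu_0$. We call a quantity *negligible* if it decays faster than every power of $n$.

**Lemma 7.** *Let $\Phi\ge0$ be a function of a fixed number $k$ of inputs, bounded by $n^{\mathcal O(1)}$. Then $\mathbb E\Phi\le2\,\mathbb E_0\Phi$, up to a negligible term.*

*Proof.* Condition on the latent vector $\mathbf g=(g_1,\dots,g_k)$. Outside an event of negligible probability, $\|\mathbf g\|\le\log n$. The likelihood ratio of the inputs with respect to $\nu_0^{\otimes k}$ is

$$\mathcal L=\mathbb E_{\boldsymbol\gamma}\exp\Big(\sqrt\theta\sum_ig_i\boldsymbol\gamma^T\mathbf x_i-\theta\|\mathbf g\|^2/2\Big).$$

Let $r=\lceil\log^2n\rceil$, and take independent copies $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_r$ of $\boldsymbol\gamma$. Hölder's inequality and $\mathbb Ee^{t\boldsymbol\gamma_1^T\boldsymbol\gamma_2}\le e^{t^2/(2n)}$ give

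$$\mathbb E_0\mathcal L^r=\mathbb E\exp\Big(\theta\|\mathbf g\|^2\sum_{a<b}\boldsymbol\gamma_a^T\boldsymbol\gamma_b\Big)\le\exp(r^4\kappa^2\|\mathbf g\|^4)=1+o(1).$$

Hence $\mathbb E_0[\mathcal L\mathbf 1_{\mathcal L>2}]\le2^{2-r}$, which is negligible. ∎

**The preconditioner.** Write $\mathbf v(\mathbf x'):=VK(\mathbf x',\cdot)$. Choose a deterministic $\varepsilon=\varepsilon_n>0$ so small that $\varepsilon\|\boldsymbol\omega\|=o_{\mathbb P}(1)$. For a symmetric matrix $0\preceq\mathbf T\preceq\mathbf I$ on $\mathcal K$, consider the linearly independent vectors

$$(\mathbf T\mathbf v(\mathbf x_i),\,\varepsilon\mathbf e_i)\in\mathcal K\oplus\mathbb R^N.\tag{17}$$

For $A\subset[N]$, let $\mathbf P_A$ be the orthogonal projection onto the span of the vectors indexed by $A$. Let $\bar{\mathbf P}_A$ be its compression to $\mathcal K$. Disjoint sets $A,A'$ use disjoint coordinates of $\mathbb R^N$, so

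$$t(A,A'):=\operatorname{Tr}(\mathbf P_A\mathbf P_{A'})=\operatorname{Tr}(\bar{\mathbf P}_A\bar{\mathbf P}_{A'})\ge0.$$

Give singletons the weight $w(A)=1$. For larger sets, define recursively

$$w(A):=\frac1\tau\sum_{A=A_1\sqcup A_2}w(A_1)\,w(A_2)\,t(A_1,A_2),$$

where the sum is over unordered splits into nonempty sets. On sets of bounded size, these weights are bounded by $n^{\mathcal O(1)}$. Fix a constant $Q$ with $N\tau^{\log_2Q}\to0$, and set

$$\mathbf S(\mathbf T):=\sum_{1\le|A|\le Q}\mathbb E_0\big[w(A)\bar{\mathbf P}_A\big].$$

This is continuous in $\mathbf T$ by dominated convergence. By Brouwer's theorem, the map

$$\mathbf T\mapsto\big((\mathbf I-\mathbf S(\mathbf T)/\tau^2)_+\big)^{1/2}$$

has a fixed point. We use this deterministic $\mathbf T$ from now on.

An eigenvector of $\mathbf S$ with eigenvalue at least $\tau^2$ would lie in the kernel of $\mathbf T$. This is impossible, because the range of $\mathbf S$ is contained in the range of $\mathbf T$. Thus

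$$\mathbf S\preceq\tau^2\mathbf I,\qquad\mathbf B:=\mathbf I-\mathbf T^2=\mathbf S/\tau^2.$$

By independence under $\mathbb E_0$, every set $A$ satisfies

$$\sum_{A'\cap A=\emptyset,\ |A'|\le Q}\mathbb E_0\big[w(A')\,t(A,A')\mid(\mathbf x_i)_{i\in A}\big]\le\operatorname{Tr}(\bar{\mathbf P}_A\mathbf S)\le|A|\tau^2.\tag{18}$$

Let $W_k:=\sum_{|A|=k}\mathbb E_0w(A)$, so that $W_1=N$. For $2\le k\le2Q$, summing over the smaller part of each split by (18) gives

$$W_k\le k\tau\sum_{k/2\le k'<k}W_{k'},\qquad\text{hence}\qquad W_k\le C_kN\tau^{\log_2k}.\tag{19}$$

In particular, $\|\mathbf B\|_F^2\le\operatorname{Tr}\mathbf B\le\tau^{-2}\sum_{k\le Q}kW_k=\mathcal O(N/\tau^2)$.

**The clusters.** Start from the partition of $[N]$ into singletons. As long as two blocks satisfy $t(A,A')\ge\tau$, merge such a pair, chosen by a fixed rule. By induction, every block formed has $w(A)\ge1$.

If a block ever exceeds size $Q$, the first such block has size at most $2Q$. So (19), Lemma 7 and Markov's inequality show that w.h.p. all blocks have size at most $Q$. They also show that only $\mathcal O_{\mathbb P}(N\tau)$ indices lie in non-singleton blocks. Let $J_0$ be the set of the remaining indices.

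Fix an integer $r$ with $N\tau^r\to0$. We claim that w.h.p. every final block $A$ satisfies

$$\sum_{A'\ne A}t(A,A')\le r\tau,\tag{20}$$

where the sum is over final blocks. Each summand is below $\tau$. So if (20) fails, the sum of $\prod_{i=1}^rt(A,A_i)$ over ordered tuples of distinct other blocks is at least $\tau^r$. In that case

$$\sum_{A,A_1,\dots,A_r}w(A)\prod_{i=1}^rw(A_i)\,t(A,A_i)\ge\tau^r,$$

where the sum now runs over all pairwise disjoint sets of size at most $Q$. By (18) and (19), its $\mathbb E_0$-expectation is $\mathcal O(N\tau^{2r})$. Each term involves boundedly many inputs, so Lemma 7 and Markov's inequality prove the claim.

**Conditioning of the retained clusters.** Apply Gram–Schmidt to the vectors (17) within each block, in index order. Collect the resulting $N$ vectors as the columns of $\mathbf Y$. The matrix $\mathbf G:=\mathbf Y^T\mathbf Y$ is invertible. Define

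$$\mathbf E:=(\mathbf I-\mathbf G^{1/2})_+,\qquad\mathbf Z':=(\mathbf I-\mathbf E)\mathbf G^{-1}\mathbf Y^T.$$

Spectral calculus gives

$$\mathbf Z'\mathbf Y=\mathbf I-\mathbf E,\qquad\|\mathbf Z'\|\le1,\qquad\|\mathbf E\|\le1,\qquad\mathbf E^2\preceq(\mathbf G-\mathbf I)^2.$$

For each block $A$, (20) therefore yields

$$\|\mathbf E\mathbf R_A\|^2\le\|(\mathbf G-\mathbf I)\mathbf R_A\|_F^2=\sum_{A'\ne A}t(A,A')\le r\tau.$$

Let $\mathbf R$ be the sum of $\mathbf R_A$ over the blocks that meet $I$. Given the inputs, blocks meet $I$ independently, each with probability at most $Q\varrho$. By (5),

$$\mathbb E_I\|\mathbf E\mathbf R\|^2\le2Q\varrho+r\tau\log N\to0.\tag{21}$$

The vector $(\mathbf TVf,\varepsilon\boldsymbol\omega)$ is a combination of the vectors (17) with $i\in I$. It therefore equals $\mathbf Y\mathbf c$ for some $\mathbf c=\mathbf R\mathbf c$. Let $\mathbf d_i$ be $\mathbf T$ applied to the $\mathcal K$-component of the $i$-th column of $\mathbf Y$. Then $\mathbf T^2Vf=\sum_ic_i\mathbf d_i$, which is the first part of (7).

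Set $\mathbf Z\psi:=\mathbf Z'(\mathbf T\psi,0)$. Then

$$\mathbf c-\mathbf ZVf=\mathbf E\mathbf R\mathbf c+\mathbf Z'(0,\varepsilon\boldsymbol\omega),$$

and the second part of (7) follows from (21). For (a), list the Gram–Schmidt vectors of all sets of size at most $Q$. Part (b) holds by the definition of $J_0$. ∎

## C Contractions with the Spike: Proof of Lemma 6

**Deterministic tensors.** We first show that, for a fixed symmetric tensor $\mathbf A$, uniform $\boldsymbol\gamma$, every $b\ge1$ and every $r\ge2$,

$$\big(\mathbb E\|\Lambda_b\mathbf A\|^r\big)^{1/r}\le(\theta/n)^{b/2}\big(\sqrt r+n^{1/4}\big)^b\|\mathbf A\|.\tag{22}$$

If $\mathbf A$ is traceless, the term $n^{1/4}$ can be omitted.

Write $\boldsymbol\gamma=\mathbf z/\|\mathbf z\|$ with $\mathbf z\sim\nu_0$. The norm is independent of the direction, and $\mathbb E\|\mathbf z\|^{br}\ge n^{br/2}$. It is thus enough to bound $\mathbf A[\mathbf z^{\otimes b}]$. Wick's expansion gives

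$$\mathbf A[\mathbf z^{\otimes b}]=\sum_i\frac{b!}{2^ii!(b-2i)!}\,(\operatorname{Tr}^i\mathbf A)[\mathbf H_{b-2i}(\mathbf z)].\tag{23}$$

We have $\|\operatorname{Tr}^i\mathbf A\|\le n^{i/2}\|\mathbf A\|$. By hypercontractivity, the $i$-th term has $L^r$ norm at most

$$\frac{b!}{2^ii!\sqrt{(b-2i)!}}\,r^{(b-2i)/2}n^{i/2}\|\mathbf A\|\le\sqrt{b!}\binom b{2i}r^{(b-2i)/2}n^{i/2}\|\mathbf A\|.$$

Summing over $i$ proves (22). For traceless $\mathbf A$, only the term $i=0$ occurs.

**Tensors depending on few inputs.** W.h.p., $|\boldsymbol\gamma^T\mathbf x_i|\le\sqrt\theta\log n$ for all $i\le N$. On this event, (10) shows that the joint density of $\boldsymbol\gamma$ and at most $Q$ inputs is bounded by $e^q$, where $q:=Q\theta\log^2n$. The density is taken relative to a uniform $\boldsymbol\gamma$ and independent $\nu_0$ inputs.

Suppose that a function of these variables has $L^q$ norm at most $\eta$ under the independent law. By Markov's inequality, the true probability that it exceeds $e^2\eta$ on the above event is at most $e^qe^{-2q}$. This is negligible, so we may take a union bound over the list in Proposition 5(a). Hence every $L^q$ bound for deterministic unit vectors holds w.h.p. for all the $\mathbf d_i$, up to a factor $e^2$.

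For large $n$ we have $q\le\sqrt n$. With $r=q$, the factor in (22) is therefore at most $(2\sqrt\kappa)^b$ in general, and at most $(\sqrt Q\,\kappa\log n)^b$ in the traceless case. For the columns of $\mathbf B$, we use (22) with $r=2$ and Markov's inequality. This proves (i). It also proves the first two bounds in (ii), since $(\theta/n)^b\le\kappa^{2b}/\theta$.

For (iii), apply Proposition 5 to the identity map on $\mathcal S$, with the inner product of $L^2(\nu_0)$. Consider the seminorm $[\psi]:=\sum_{b>D}L^b\|\Lambda_b\psi_{l+b}\|$. By (22) and a geometric sum, its $L^q$ norm is $\mathcal O(\kappa^{D/2})\|\psi\|$ for deterministic $\psi$. So the sum of $[\cdot]^2$ over the columns of $\mathbf B$ and the $\mathbf d_i$ is $\mathcal O_{\mathbb P}(\kappa^DN/\tau^2)$. Now apply Cauchy–Schwarz to (7).

**The constant for one input.** Let $\mathbf u=\mathbf x_1/\|\mathbf x_1\|$ and write $\boldsymbol\gamma=t\mathbf u+\sqrt{1-t^2}\,\mathbf u'$. By rotation invariance, given $(\mathbf x_1,t)$, the vector $\mathbf u'$ is uniform on the unit sphere of $\mathbf u^\perp$. For $\mathbf d=\mathbf d(\mathbf x_1)$,

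$$\mathbf d[\boldsymbol\gamma^{\otimes b}]=\sum_{i=0}^b\binom bi\,t^{b-i}(1-t^2)^{i/2}\,\mathbf d[\mathbf u^{\otimes(b-i)}\otimes\mathbf u'^{\otimes i}].$$

The term $i=0$ is at most $|t|^b$ in absolute value. Since $\mathbf d$ is traceless, taking a trace over $\mathbf u^\perp$ equals contracting with $-\mathbf u\otimes\mathbf u$. So all iterated traces of $\mathbf d[\mathbf u^{\otimes(b-i)}]$ over $\mathbf u^\perp$ have norm at most one. By (23) in dimension $n-1$, the last factor in the $i$-th term has conditional $L^2$ norm $\mathcal O(n^{-i/2})$.

Finally, $t\sqrt{n/\theta}$ converges to a standard normal variable together with all its moments. The terms with $i\ge1$ are thus smaller by a factor $\mathcal O(\theta^{-i/2})$, and

$$\mathbb E\,\mathbf d[\boldsymbol\gamma^{\otimes b}]^2\le(1+o(1))(\theta/n)^b(2b-1)!!.$$

Multiplying by $\theta^b/b!$ completes (ii). ∎

## D The Upper Bounds

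Fix a polynomial $p(g)=\sum_lp_lg^l$. We take $\omega_i=\varphi(g_i)/m$ for a polynomial $\varphi$, where $g_i$ is the latent variable of $\mathbf x_i$. Given the directions and the test input, $f(\mathbf x)$ is an average of independent terms. Let $(\mathbf x',g')$ be one training input with its latent variable. Then

$$\mathbb E(y-f)^2\le\mathbb E\big(y-\mathbb E[\varphi(g')K(\mathbf x',\mathbf x)\mid\mathbf x]\big)^2+\frac1m\mathbb E\big[\varphi(g')^2K(\mathbf x',\mathbf x)^2\big].\tag{24}$$

**Upper bound in Theorem 1.** Define $k_l(\mathbf x',\mathbf x):=\langle\mathbf H_l(\mathbf x'),\mathbf H_l(\mathbf x)\rangle/\sqrt{l!\,n^l}$. Since $\mathbb E\,\mathbf H_l(\mathbf z+\mathbf v)=\mathbf v^{\otimes l}$,

$$\mathbb E[k_l\mid g',\mathbf x]=\frac{(\kappa g')^l}{\sqrt{l!}}\,\theta^{-l/2}H_l(\boldsymbol\gamma^T\mathbf x),\qquad\theta^{-l/2}H_l(\boldsymbol\gamma^T\mathbf x)\to g^l\ \text{ in }L^2.$$

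With $\mathbf A=\mathbf H_l(\mathbf x')/n^{l/2}$, formula (8) gives

$$\mathbb E[k_l^2\mid\mathbf x',g]=\sum_b\binom lbg^{2b}\|\Lambda_b\mathbf A\|^2.$$

Work in an orthonormal basis containing $\boldsymbol\gamma$, and condition on $g'$. There are $\mathcal O(n^{l-i})$ entries of $\mathbf H_l(\mathbf x')$ with exactly $i$ indices along $\boldsymbol\gamma$. Each has second moment $\mathcal O(\theta^i(1+g'^2)^i)$. The $(1+o(1))n^l$ entries with distinct indices, none along $\boldsymbol\gamma$, have second moment one. So the term $b=0$ tends to one, and the others are of order $\kappa^{2b}$. Hence $\mathbb E[\varphi(g')^2k_l^2]\to\mathbb E\varphi^2$.

Take $\varphi(g)=g^j+\eta g^{j-1}$ with $\eta>0$, so that $\mathbb E[\varphi g^l]>0$ for every $l$. For $\deg p\le j$, set

$$K:=\sum_{l\le j}\frac{p_l\sqrt{l!}}{\kappa^l\,\mathbb E[\varphi g^l]}\,k_l.$$

If $s>0$, the right side of (24) tends to

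$$\mathbb E(\sigma_*-p)^2+\frac{j!\,p_j^2\,\mathbb E\varphi^2}{s\,((2j-1)!!)^2}.$$

As $\eta\to0$, we have $\mathbb E\varphi^2\to(2j-1)!!$, and minimizing over $p$ gives (4). If $s=0$, take $p=\sum_{l<j}\mu_lH_l/l!$. The last term of (24) is then $\mathcal O(\kappa^{-2(j-1)}/m)\to0$. ∎

**Proof of Theorem 2(ii).** The kernels above are symmetric polynomials, and we let $\eta\to0$ slowly. It remains to estimate the $g_i$.

Set aside $2m'$ samples, where $n/\theta\ll m'\ll m$. For Gaussian data with covariance $\boldsymbol\Sigma$, the sample covariance satisfies $\mathbb E\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|=o(\|\boldsymbol\Sigma\|)$ whenever $m'\gg\operatorname{Tr}\boldsymbol\Sigma/\|\boldsymbol\Sigma\|$ (Koltchinskii & Lounici, 2017). So the top eigenvector $\hat{\boldsymbol\gamma}$ from the first $m'$ samples satisfies $|\hat{\boldsymbol\gamma}^T\boldsymbol\gamma|\to1$ in probability.

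If $\sigma_*$ is even, then so is the optimal $p$, and the sign of $\hat{\boldsymbol\gamma}$ is irrelevant. Otherwise choose an odd $l$ with $\mu_l\ne0$. The average of $yH_l(\hat{\boldsymbol\gamma}^T\mathbf x/\sqrt\theta)$ over the other $m'$ samples identifies the sign w.h.p.

On the remaining samples, replace $g_i$ by $\hat g_i=\hat{\boldsymbol\gamma}^T\mathbf x_i/\sqrt\theta$. Given $\hat{\boldsymbol\gamma}$, Gaussian integration by parts yields

$$\mathbb E[\varphi(\hat g')\mathbf H_l(\mathbf x')]=\theta^{l/2}\sum_i\binom li\theta^{-i}\,\mathbb E[\varphi^{(i)}(\hat g')g'^{\,l-i}]\operatorname{Sym}(\hat{\boldsymbol\gamma}^{\otimes i}\otimes\boldsymbol\gamma^{\otimes(l-i)}).$$

Each of these symmetrized tensors pairs with $\mathbf H_l(\mathbf x)$ to give a variable of $L^2$ norm $\mathcal O(\theta^{l/2})$. Only $i=0$ survives, so the first term of (24) keeps its limit. The second term does too, because $k_l$ has bounded fourth moment by hypercontractivity. Both terms are bounded uniformly in $\hat{\boldsymbol\gamma}$, so the event of a poor estimate contributes $o(1)$. ∎

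**Proof of Theorem 2(i).** Let $\sigma_l:=\mathbb E[\sigma(g)H_l(g)]$, $\tilde g:=\boldsymbol\gamma^T\mathbf x/\sqrt\theta$ and $v:=\|\mathbf x\|^2/n$. Given $(g',\mathbf x)$, the variable $\mathbf x'^T\mathbf x/\sqrt n$ has law $\mathcal N(\kappa g'\tilde g,v)$. Taylor expansion of the Gaussian density in its mean gives

$$\mathbb E[K\mid g',\mathbf x]=\sum_{l\le\ell}\frac{\sigma_l(v)}{l!}(\kappa g'\tilde g)^l+\mathcal O(\kappa^{\ell+1}),$$

where $\sigma_l(v):=v^{-l/2}\mathbb E_Z[\sigma(\sqrt vZ)H_l(Z)]$ with $Z\sim\mathcal N(0,1)$. The remainder bound and the convergence $\sigma_l(v)\to\sigma_l$ hold in every $L^r$. This is because $\sigma$ has polynomial growth, $v\to1$, and every fixed positive or negative moment of $v$ is eventually bounded.

Take $p=\sum_{l\le\ell}\mu_lH_l/l!$. Let $\varphi$ be the polynomial of degree at most $\ell$ with $\mathbb E[\varphi g^l]=l!\,p_l/(\sigma_l\kappa^l)$ for $l\le\ell$. Its coefficients are $\mathcal O(\kappa^{-\ell})$. The conditional mean in (24) then converges to $p(g)$ in $L^2$, and the last term is $\mathcal O(\kappa^{-2\ell}/m)\to0$. ∎

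## E Proof of Corollary 3(i)

Write $\boldsymbol\xi=\alpha\boldsymbol\gamma+\sqrt{1-\alpha^2}\,\boldsymbol\xi_\perp$. Given $\boldsymbol\gamma$, the inputs and $I$, the vector $\boldsymbol\xi_\perp$ is uniform on the unit sphere of $\boldsymbol\gamma^\perp$. Put $\zeta=\boldsymbol\xi_\perp^T\mathbf z$. Along a subsequence, $\theta\alpha^2/(1+\theta\alpha^2)\to a^2$ for some $a\in[0,1]$. Then $y$ is within $o(1)$ in $L^2$ of

$$\sigma_*\big(ag+\sqrt{1-a^2}\,\zeta\big)=:\sum_ly_l(g)H_l(\zeta)/\sqrt{l!}.$$

Bessel's inequality gives

$$\|y-f\|_{L^2(\nu_{\boldsymbol\gamma})}^2\ge\sum_l\mathbb E_g\big(y_l(g)-\langle F_l(g),\boldsymbol\xi_\perp^{\otimes l}\rangle\big)^2-o(1).\tag{25}$$

Steps 1 and 2 of Appendix A did not use the assumption on $\alpha$, so they apply here.

For $l\ge1$ and any tensor $\mathbf A$ not depending on $\boldsymbol\xi_\perp$, we have $\mathbb E\langle\mathbf A,\boldsymbol\xi_\perp^{\otimes l}\rangle^2\le\|\mathbf A\|^2/(n-1)$. Since $N\tau^4=o(n)$, (13) gives $\langle F_{l,b},\boldsymbol\xi_\perp^{\otimes l}\rangle=o_{\mathbb P}(1)$ for $l\ge1$ and $1\le b\le D$.

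The tensor $F_{l,0}=f_l$ lies in a space of dimension at most $N$ that does not depend on $\boldsymbol\xi_\perp$. The second-moment matrix of $\boldsymbol\xi_\perp^{\otimes l}$ has Frobenius norm $\mathcal O(n^{-l/2})$. So the expected squared projection of $\boldsymbol\xi_\perp^{\otimes l}$ onto this space is $\mathcal O(\sqrt N\,n^{-l/2})$. By (12), it follows that $\langle f_l,\boldsymbol\xi_\perp^{\otimes l}\rangle=o_{\mathbb P}(1)$ for $l\ge2$.

Thus, on bounded intervals and up to $o_{\mathbb P}(1)$, the prediction in (25) is zero for $l\ge2$ and constant in $g$ for $l=1$. For $l=0$ there are two cases.

- If $\beta<1/4$, then $\sqrt N(\kappa\log n)^2\to0$, and the argument of Step 2 shows that $F_0$ is affine up to $o_{\mathbb P}(1)$.
- If $\theta\alpha^2\to0$, then $y_0$ is constant, and we drop the term $l=0$.

Restrict (25) to $|g|\le L$ and $l\le L$, and let $L\to\infty$ using (12). In both cases, the resulting lower bound is the squared distance from $\sigma_*(ag+\sqrt{1-a^2}\,\zeta)$ to $\operatorname{span}\{1,g,\zeta\}$. This equals $\mathcal G_{\rm lin}$. ∎
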